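# SECOND-ORDER CONDITIONS FOR COPOSITIVE AND DEGENERATE SEMI-INFINITE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explicit curvature term is given for smooth semi-infinite constraints indexed by finitely many polytopes. It involves four derivatives with respect to the index. In finite dimensions, or in a Hilbert space under a Legendre condition, the resulting second-order condition implies essential quadratic growth, whatever the active set. The condition is also necessary under a qualification which allows contacts of any order. No qualification is needed for data which are quadratic in the index. In particular, nonlinear copositive programs in finitely many variables have second-order conditions without gap. The copositive cone is shown to be second-order regular in every dimension, and its projective tangent sets are computed. For a smooth constraint with finitely many active indices, all interior, the classical condition with the envelope-like term is sufficient for all problems exactly when the contact has order at most four.

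**Key words.** copositive cone, envelope-like effect, projective tangent set, quadratic growth, second-order regularity, semi-infinite programming

**AMS subject classifications.** 90C34, 90C46, 49K27, 49J52, 90C20

## 1. Introduction

The envelope of infinitely many constraints may be curved even if each of them is linear. Kawasaki [11] discovered that second-order necessary conditions must therefore add a term to the Hessian of the Lagrangian. The strict form of his inequality is not sufficient in general. The exact results of Ioffe [10] and Penot [17] involve limits in which the direction and the step vary together. In search of something easier to use, Penot [18] introduced projective tangent sets. His stated hope was to reach concrete conditions for structured problems, semi-infinite programs among them.

Later theories [2], [5], [15] close the gap once the curvature of the constraint set has been determined. For semi-infinite programs, the explicit determinations we know require the active indices to be nondegenerate, or to form a smooth manifold from which the slack grows quadratically [3], [9], [20]. This excludes all contacts of order higher than two. It also excludes the copositive cone, which is basic in the conic formulation of nonconvex quadratic programs [4]. Its active sets are unions of polytopes which may cross one another and meet the boundary of the index set.

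We treat both situations with one formula. Let $a(t)\ge0$ be the slack of the constraint with index $t$, and let $h(t)$ be its derivative in a critical direction. Through an active index we draw parabolas $t+rv+r^2\xi$. If the even parts of $a$ and $h$ along such a parabola start with $Ar^4$ and $Hr^2$, the curvature term is

$$\kappa=\sup\,[-2(A+H)].$$

Our results are as follows. Quadratic growth is meant in the essential sense of [18], which is the usual one under the Mangasarian–Fromovitz condition.

1. The condition formed with $\kappa$ implies quadratic growth for any active set, if the decision space is finite dimensional or a Legendre condition holds. It is then equivalent to quadratic growth under a qualification (Q) which puts no bound on the order of contact (Theorem 3.4).
2. Condition (Q) always holds for data which are quadratic in the index. Moreover, the cone of quadratic functions which are nonnegative on a polytope is second-order regular. So is the copositive cone (Theorem 4.1).
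3. For a smooth slack with finitely many zeros, all interior, Kawasaki's strict inequality is sufficient for all problems if and only if the contact has order at most four (Theorem 5.1).

We do not characterize quadratic growth for every smooth semi-infinite program. Example 5.1 shows that no term depending only on $a$, $h$, and the multiplier is exact for all of them.

The curvature term is studied in section 2, and the optimality conditions are proved in section 3. Section 4 deals with copositive programming. Earlier work is discussed further in section 5.

## 2. The curvature term

The index set $I$ is the disjoint union of finitely many convex polytopes, called *pieces*. Each piece has nonempty interior in its own Euclidean space; it may be a single point. A function on $I$ is of class $C^k$ if it has a $C^k$ extension near each piece.

We fix $a\in C^4(I)$ with $a\ge0$ and denote its zero set by $Z$. For $h\in C^2(I)$ we put $Z(h):=\{t\in Z:h(t)=0\}$, and we call $h$ *tangent* if $h\ge0$ on $Z$.

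For $t\in Z$, let $P_t$ be the tangent cone at $t$ to the piece containing $t$. It is polyhedral, and the piece coincides with $t+P_t$ near $t$. Set

$$L_t:=P_t\cap(-P_t),\qquad D_t:=\{\xi\in P_t:a'(t)\xi=0\},\qquad N_t:=\{v\in L_t:a''(t)vv=0\}.$$

Since $t$ minimizes $a$, we have $a'(t)\ge0$ on $P_t$, hence $L_t\subset D_t$, and the form $a''(t)$ is nonnegative on $D_t$. Thus $N_t$ is a linear subspace. Considering $a''(t)$ on the line $\xi+\mathbb Rv$ and $a$ on the line $t+\mathbb Rv$, we get

$$a''(t)v\xi=0,\qquad a'''(t)vvv=0\qquad(v\in N_t,\ \xi\in D_t).\tag{1}$$

**DEFINITION 1.** For $t\in Z$ and $h\in C^2(I)$, let

$$A(v,\xi):=\tfrac12a''(t)\xi\xi+\tfrac12a'''(t)vv\xi+\tfrac1{24}a^{(4)}(t)vvvv,$$

$$H(v,\xi):=h'(t)\xi+\tfrac12h''(t)vv.$$

The *curvature term* is

$$\kappa(t,h):=\sup\{-2A(v,\xi)-2H(v,\xi):v\in N_t,\ \xi\in D_t\}\in[0,\infty].$$

The same supremum with $v=0$ is denoted by $\kappa_0(t,h)$.

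For $(v,\xi)\in N_t\times D_t$ and small $r$, both points $t_\pm:=t\pm rv+r^2\xi$ lie in $I$, and

$$\frac{a(t_+)+a(t_-)}2=r^4A(v,\xi)+o(r^4),\qquad\frac{h(t_+)+h(t_-)}2=h(t)+r^2H(v,\xi)+o(r^2).\tag{2}$$

In particular $A\ge0$ on $N_t\times D_t$. Replacing $(v,\xi)$ with $(\lambda v,\lambda^2\xi)$ shows that $\kappa$ is the supremum of $\min(H,0)^2/(2A)$, with $0/0:=0$. Hence

$$\kappa(t,h)<\infty\ \Longrightarrow\ h'(t)=0\text{ on }N_t,\ \text{ and }\ H\ge0\text{ wherever }A=0.\tag{3}$$

The function $\kappa(t,\cdot)$ is convex and positively homogeneous of degree two. The function $\kappa(\cdot,h)$ is Borel. Indeed, $P_t$ is constant on each relatively open face, so the admissible triples $(t,v,\xi)$ form a $\sigma$-compact set, and the sets $\{\kappa(\cdot,h)>\gamma\}$ are $\sigma$-compact too.

For $t\in Z(h)$, the envelope-like term of [11], [12] can be written

$$\tau(t,h):=\limsup_{s\to0_+,\ t'\to t}\ -2s^{-2}\bigl(a(t')+sh(t')\bigr).$$

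It is upper semicontinuous on $Z(h)$. Taking $s=r^2$ in (2), and the better of the two signs, gives

$$0\le\kappa_0(t,h)\le\kappa(t,h)\le\tau(t,h).\tag{4}$$

We look for cases of equality. The first tool is a compactness property for the gauge

$$\rho(u):=|u|^2+d(u,L_t).$$

**LEMMA 2.1.** *Let $t\in Z$, $s_n\to0_+$, and $t+u_n\in I$, with $\rho(u_n)=O(s_n)$ and $a(t+u_n)=O(s_n^2)$. Then there is $(v,\xi)\in N_t\times D_t$ such that, along a subsequence,*

$$s_n^{-1}\rho(u_n)\to|v|^2+d(\xi,L_t),\qquad\liminf s_n^{-2}a(t+u_n)\ge A(v,\xi),$$

*and $s_n^{-1}h(t+u_n)\to H(v,\xi)$ for each $h\in C^2(I)$ with $h(t)=0$ and $h'(t)=0$ on $N_t$.*

*Proof.* Write $u_n=v_n+y_n$ with $v_n\in N_t$ and $y_n\perp N_t$. Then $y_n\in P_t$, $d(y_n,L_t)=O(s_n)$, and both $v_n$ and $y_n$ are $O(s_n^{1/2})$. By Taylor's formula and (1),

$$a(t+u_n)=\bigl[a'(t)y_n+a''(t)v_ny_n\bigr]+A(v_n,y_n)+O\bigl(s_n^{1/2}|y_n|^2+s_n^{3/2}|y_n|\bigr)+o(s_n^2).\tag{5}$$

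Let $p$ belong to a finite set of generators of $P_t$. If $a'(t)p=0$, then $a''(t)v_np=0$ by (1). Otherwise $|a''(t)v_np|\le\frac12a'(t)p$ for large $n$. So the bracket in (5) is at least $\frac12a'(t)y_n\ge0$.

The form $a''(t)$ is positive definite on $L_t\cap N_t^\perp$, and $y_n$ lies within $O(s_n)$ of this subspace. Hence, for some $\gamma>0$,

$$A(v_n,y_n)\ge\gamma|y_n|^2-O(s_n|y_n|)-O(s_n^2).$$

Now (5) gives first $y_n=O(s_n)$, and then $a'(t)y_n=O(s_n^2)$. Along a subsequence, $s_n^{-1/2}v_n\to v\in N_t$ and $s_n^{-1}y_n\to\xi\in D_t$. The three assertions follow from the definition of $\rho$, from (5), and from Taylor's formula for $h$. $\square$

**DEFINITION 2.** A pair $(v,\xi)\in N_t\times D_t$ is *flat* if $A(v,\xi)=0$ and $|v|^2+d(\xi,L_t)>0$. A function $h\in C^2(I)$ is *strict at $t$* if $h(t)=0$, $h'(t)=0$ on $N_t$, and $H>0$ at each flat pair.

Strict functions exist however degenerate $a$ may be. One can take

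$$\ell(t+u):=|u|^2+\lambda(u),\tag{6}$$

where $\lambda$ is linear, zero on $L_t$, and positive on $P_t\setminus L_t$.

We call $t$ *nondegenerate* if $a''(t)\xi\xi>0$ for all $\xi\in D_t\setminus\{0\}$. In that case $N_t=\{0\}$ and there are no flat pairs, so every $h$ vanishing at $t$ is strict.

**PROPOSITION 2.2.** *If $h$ is strict at $t$, then $\tau(t,h)=\kappa(t,h)<\infty$.*

*Proof.* By (4) we may assume $\tau(t,h)>0$. Take $s_n\to0_+$ and $u_n\to0$ realizing the upper limit, with

$$a(t+u_n)+s_nh(t+u_n)<0.\tag{7}$$

Let $\sigma_n:=\max\{s_n,\rho(u_n),a(t+u_n)^{1/2}\}$. Suppose $s_n/\sigma_n\to0$ along a subsequence, and apply Lemma 2.1 with $\sigma_n$ in place of $s_n$. Then $\sigma_n^{-1}h(t+u_n)\to H(v,\xi)$. From (7) we get $H(v,\xi)\le0$ and $\sigma_n^{-2}a(t+u_n)\to0$. Thus $A(v,\xi)=0$, and $\sigma_n=\rho(u_n)$ for large $n$, so that $|v|^2+d(\xi,L_t)=1$. This contradicts strictness.

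Therefore $\sigma_n=O(s_n)$, and the lemma applies with $s_n$. It provides a pair for which

$$\tau(t,h)\le-2A(v,\xi)-2H(v,\xi)\le\kappa(t,h).$$

The middle term is finite, and (4) completes the proof. $\square$

In the next result the active set may be infinite. Case (a) is essentially known [3, section 5.4]; case (b) is the key to section 4.

We use two facts about a polynomial $q$ of degree at most two which is nonnegative on a polytope $Q$ and has a nonempty zero set $Y\subset Q$.

First, $Y$ is a finite union of polytopes. Indeed, a zero in the relative interior of a face is a critical point of the restriction of $q$ to the affine hull of that face. These critical points form an affine subspace on which $q$ is constant.

Second, $q\ge\gamma\,d(\cdot,Y)^2$ on $Q$ for some $\gamma>0$. This is the error bound of Luo and Sturm [14].

**PROPOSITION 2.3.** *Let $h$ be tangent and let $t\in Z(h)$ belong to the piece $Q$. Then $\tau(t,h)=\kappa(t,h)=\kappa_0(t,h)<\infty$ in each of the following cases:*

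(a) *$t$ is interior to $Q$ and $a\ge\gamma\,d(\cdot,Z\cap Q)^2$ near $t$ for some $\gamma>0$;*

(b) *$a$ and $h$ are polynomials of degree at most two on $Q$.*

*Proof.* Again assume $\tau(t,h)>0$, and let $(s_n,t_n)$ realize the upper limit with $a(t_n)+s_nh(t_n)<0$. Let $z_n$ be a nearest point to $t_n$ in $Z\cap Q$. In both cases

$$\gamma|t_n-z_n|^2\le a(t_n)\le s_n\bigl(O(|t_n-z_n|)-h(z_n)\bigr).$$

Since $h(z_n)\ge0$, we obtain, along a subsequence,

$$t_n=z_n+s_n\xi_n,\qquad\xi_n\to\xi,\qquad h(z_n)=O(s_n),\qquad a(t_n)=O(s_n^2).\tag{8}$$

For any points $z_n\in Z\cap Q$ satisfying (8), we have $a'(z_n)\xi_n\ge0$ and $h(z_n)\ge0$. Expanding at $z_n$ therefore yields

$$\tau(t,h)\le-a''(t)\xi\xi-2h'(t)\xi.\tag{9}$$

In case (a), $D_t$ is the whole space and the proof is finished. In case (b), $\xi$ need not belong to $P_t$. We shall move it into $D_t$ without changing the right-hand side of (9).

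We may assume that all $z_n$ lie in one polytope contained in $Z$. Write $z_n=\sum_j\lambda_j^np_j$ as a convex combination of its vertices. Along a subsequence, each ratio $\lambda_j^n/s_n$ either is bounded or tends to infinity. Delete the vertices of the first kind and normalize the remaining weights. This moves $z_n$ by $O(s_n)$, so (8) and (9) hold along a further subsequence, with a new $\xi$. Let $R\subset Z$ be the convex hull of the remaining vertices. Then $t\in R$, and $\lambda_j^n/s_n\to\infty$ for all $j$.

Since $a$ vanishes on $R$ and is minimal at $p_j$,

$$a'(p_j)\xi_n=s_n^{-1}a'(p_j)(t_n-p_j)\ge0.$$

Since $a'$ is affine, (8) gives

$$\sum_j\lambda_j^na'(p_j)\xi_n=a'(z_n)\xi_n=s_n^{-1}a(t_n)-\tfrac12s_na''\xi_n\xi_n=O(s_n).$$

Thus $a'(p_j)\xi=0$ for all $j$. Consequently

$$a'(t)\xi=0,\qquad a''(p_j-t)\xi=0.\tag{10}$$

We turn to $h$. As $R$ is a polytope and $z_n\to t$, the point $2z_n-t$ is in $R$ for large $n$. As $h$ is quadratic and $h(t)=0$,

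$$2\sum_j\lambda_j^nh'(t)(p_j-t)=4h(z_n)-h(2z_n-t)\le4h(z_n)=O(s_n).$$

Each $h'(t)(p_j-t)$ is nonnegative, because $t$ minimizes $h$ on $R$. Hence each is zero.

Put $\eta:=\sum_j(p_j-t)$. We have $h'(t)\eta=0$, and $a'(t)\eta=a''\eta\eta=0$ because $a$ vanishes on $R$. By (10), for every $\beta>0$ the vector $\xi+\beta\eta$ is annihilated by $a'(t)$ and gives the same value in (9) as $\xi$.

It remains to check that $\xi+\beta\eta\in P_t$ for large $\beta$. Let $\psi\ge0$ be one of the affine inequalities defining $Q$, active at $t$. If $\psi(p_j)>0$ for some $j$, then $\psi'\eta>0$, and a large $\beta$ suffices. Otherwise $\psi'\eta=0$ and $\psi(z_n)=0$, whence $\psi'\xi\ge0$. Thus (9) gives $\tau(t,h)\le\kappa_0(t,h)$ as well as $\tau(t,h)<\infty$. $\square$

We also need the following estimate, which goes back to [12].

**LEMMA 2.4.** *If $h$ is tangent and $w$ is continuous on $I$, then*

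$$\limsup_{s\to0_+}\,2s^{-2}\max_I\bigl(-a-sh-\tfrac12s^2w\bigr)\le\sup_{t\in Z(h)}\bigl(\tau(t,h)-w(t)\bigr).$$

*Proof.* Suppose the left-hand side is not $-\infty$. Realize it by a sequence $s_n$ with maximizers $t_n\to t$. Then $a(t_n)+s_nh(t_n)\le O(s_n^2)$, so $a(t)=0$ and $h(t)\le0$. Hence $t\in Z(h)$, and the limit is at most $\tau(t,h)-w(t)$. $\square$

## 3. Optimality conditions

Let $X$ be a Hilbert space, and consider at the feasible point $0$ the problem

$$(\mathcal P)\qquad\text{minimize }f(x):\quad g(x,t)\le0\ \text{ for all }t\in I_0,$$

where $I_0$ is a finite disjoint union of polytopes. We adjoin a one-point piece $*$, put $g(x,*):=f(x)-f(0)$, and set

$$I:=I_0\cup\{*\},\qquad\varphi(x):=\sup_{t\in I}g(x,t).$$

Our standing assumption is that, uniformly in $t\in I$,

$$g(x,t)=-a(t)+b(t)x+\tfrac12c(t)xx+o(\|x\|^2).\tag{11}$$

Here $a$ is of class $C^4$, $b:I\to X^*$ is of class $C^2$, and $c$ is norm continuous with values in the bounded symmetric bilinear forms. This holds when $f$ and $g$ are of class $C^4$.

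If $0$ is a local solution, then $\varphi\ge0$ near $0$. The point $0$ is an *essential local minimizer of second order*, as defined in [18, section 5], exactly when

$$\varphi(x)\ge\alpha\|x\|^2\quad\text{near }0\text{, for some }\alpha>0.\tag{12}$$

This implies quadratic growth of $f$ on the feasible set. The converse holds under the Mangasarian–Fromovitz condition, that is, when $b(\cdot)w<0$ on $Z\cap I_0$ for some $w\in X$. Indeed, if $x_n\to0$ and $\varphi(x_n)\le o(\|x_n\|^2)$, then $x_n+\varepsilon_n\|x_n\|^2w$ is feasible for suitable $\varepsilon_n\to0$.

For $d\in X$ let $h_d:=-b(\cdot)d$. The *critical cone* is $K:=\{d:h_d\ge0\text{ on }Z\}$. The set $M$ of Fritz John *multipliers* consists of the Borel probability measures $\mu$ on $Z$ with $\int b\,d\mu=0$. Every multiplier is carried by $Z(h_d)$ for every $d\in K$. If $M$ is empty, a separation argument gives $d$ with $b(\cdot)d<0$ on $Z$; then $\varphi(sd)<0$ for small $s>0$.

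For $d\in K$ put

$$q_\mu(d):=\int c(t)dd\,d\mu(t),\qquad\Omega(d):=\sup_{\mu\in M}\Bigl\{q_\mu(d)+\int\kappa(t,h_d)\,d\mu(t)\Bigr\},$$

with $\sup\emptyset=-\infty$. The form $q_\mu$ is the Hessian of the Lagrangian.

**LEMMA 3.1.** *If $s_n\to0_+$, $d_n\to d$ weakly, and $\mu\in M$, then*

$$\liminf\bigl(2s_n^{-2}\varphi(s_nd_n)-q_\mu(d_n)\bigr)\ge\int\kappa(t,h_d)\,d\mu(t).$$

*Proof.* The expression in parentheses is the $\mu$-integral of

$$\theta_n(t):=2s_n^{-2}\bigl(\varphi(s_nd_n)-s_nb(t)d_n\bigr)-c(t)d_nd_n.$$

By (11), $\theta_n\ge-o(1)$ uniformly on $Z$. Fix $t\in Z$ and $(v,\xi)\in N_t\times D_t$. Average (11) over the two indices $t\pm s_n^{1/2}v+s_n\xi$. As in (2), we find

$$\theta_n(t)\ge-2A(v,\xi)+\bigl(2b'(t)\xi+b''(t)vv\bigr)d_n+o(1).$$

The middle term tends to $-2H(v,\xi)$, where $H$ is formed with $h_d$. Thus $\liminf\theta_n(t)\ge\kappa(t,h_d)$, and Fatou's lemma applies. $\square$

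Call a piece $Q$ *concave* if $g$ is of class $C^3$ near $\{0\}\times Q$ and $g(x,\cdot)$ is concave on $Q$ for all $x$ near $0$.

**PROPOSITION 3.2.** *If $t\in Z(h_d)$ lies in a concave piece $Q$, then $\tau(t,h_d)=\kappa(t,h_d)=\kappa_0(t,h_d)$.*

*Proof.* Write $h:=h_d$. By (4) we may assume $\kappa_0(t,h)<\infty$. A quadratic function bounded below on a polyhedron attains its infimum, so some $\xi\in D_t$ realizes $\kappa_0(t,h)$. The linear form $p:=h'(t)+a''(t)\xi$ is nonnegative on $D_t$ and vanishes at $\xi$. Testing on generators shows that, for small $s>0$, the form $a'(t)+sp$ is nonnegative on $P_t$. It also vanishes at $\xi$.

The function $F_s:=-g(sd,\cdot)$ is convex on $Q$, and $F_s'(t+s\xi)=a'(t)+sp+O(s^2)$. Therefore

$$F_s(t')\ge F_s(t+s\xi)-O\bigl(s^2|t'-t-s\xi|\bigr)\qquad(t'\in Q).$$

By (11) and the continuity of $c$, as $(s,t')\to(0_+,t)$ we get

$$(a+sh)(t')\ge(a+sh)(t+s\xi)-o(s^2)=-\tfrac12s^2\kappa_0(t,h)-o(s^2).$$

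Hence $\tau(t,h)\le\kappa_0(t,h)$. $\square$

**DEFINITION 3.** An index $t\in Z$ is *charged* if $\mu(\{t\})>0$ for some $\mu\in M$. It is *ordinary* if it is nondegenerate, or if it satisfies (a) of Proposition 2.3, or if $a$ and $b$ are polynomials of degree at most two on its piece.

The index $*$ is ordinary. Our qualification concerns only the indices which are not ordinary:

**(Q)** There is $e\in K$ such that each $t\in Z(h_e)$ which is not ordinary is charged and satisfies one of the following conditions:

(i) $h_e$ is strict at $t$;

(ii) $t$ lies in a concave piece and $\kappa(t,h_e)<\infty$.

Condition (i) is of Mangasarian–Fromovitz type, the flat pairs playing the part of active constraints.

**THEOREM 3.3.** *Suppose $M\ne\emptyset$ and* (Q) *holds. Then, for every $d\in K$,*

$$\liminf_{s\to0_+,\ d'\to d}2s^{-2}\varphi(sd')=\Omega(d).\tag{13}$$

*Proof.* Lemma 3.1 gives the inequality $\ge$. For the converse, assume $\Omega(d)<\infty$. Then $\kappa(t,h_d)<\infty$ at every charged index.

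For $\varepsilon>0$ let $d_\varepsilon:=d+\varepsilon e\in K$ and $h_\varepsilon:=h_{d_\varepsilon}$. Then $Z(h_\varepsilon)=Z(h_d)\cap Z(h_e)$. We claim that

$$\tau(t,h_\varepsilon)=\kappa(t,h_\varepsilon)<\infty\qquad(t\in Z(h_\varepsilon)).\tag{14}$$

At ordinary indices this follows from Propositions 2.2 and 2.3. In case (i), relation (3) for $h_d$ shows that $h_\varepsilon$ is strict at $t$, and Proposition 2.2 applies. In case (ii), we use Proposition 3.2 and the convexity inequality

$$\kappa(t,h_\varepsilon)\le(1+\varepsilon)\bigl(\kappa(t,h_d)+\varepsilon\kappa(t,h_e)\bigr).\tag{15}$$

This proves (14). It follows that $\kappa(\cdot,h_\varepsilon)$ is upper semicontinuous and bounded on the compact set $Z(h_\varepsilon)$.

The same argument with $d=0$ and $\varepsilon=1$ shows that $\kappa(\cdot,h_e)$ is bounded on $Z(h_e)$. Also $\int\kappa(\cdot,h_d)\,d\mu$ is bounded over $\mu\in M$, because $\Omega(d)<\infty$. Hence (15) yields

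$$\Omega(d_\varepsilon)\le\Omega(d)+O(\varepsilon).$$

For $w\in X$, relations (11) and (14) and Lemma 2.4 give

$$\limsup_{s\to0_+}2s^{-2}\varphi\bigl(sd_\varepsilon+\tfrac12s^2w\bigr)\le\max_\mu\int\bigl(b(t)w+c(t)d_\varepsilon d_\varepsilon+\kappa(t,h_\varepsilon)\bigr)\,d\mu(t),$$

where $\mu$ ranges over the probability measures on $Z(h_\varepsilon)$. These measures form a weak\* compact convex set. The integral is affine and upper semicontinuous in $\mu$, and affine and continuous in $w$. By the minimax theorem, the infimum over $w$ of the right-hand side equals the maximum over those $\mu$ for which $\int b\,d\mu=0$. That maximum is $\Omega(d_\varepsilon)$. Letting $\varepsilon\to0$ proves (13). $\square$

In infinite dimensions, sufficiency requires the usual compactness assumption:

**(L)** For each $\mu\in M$, $q_\mu$ is a Legendre form. That is, it is weakly lower semicontinuous, and $d_n\to d$ strongly whenever $d_n\to d$ weakly and $q_\mu(d_n)\to q_\mu(d)$.

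This is automatic when $X$ is finite dimensional.

**THEOREM 3.4.** *Assume* (11).

(a) *If* (Q) *holds and $0$ is a local solution of $(\mathcal P)$, then $M\ne\emptyset$ and $\Omega\ge0$ on $K$.*

(b) *If* (L) *holds and $\Omega>0$ on $K\setminus\{0\}$, then $0$ is an essential local minimizer of second order.*

(c) *If* (Q) *and* (L) *hold, then $0$ is an essential local minimizer of second order if and only if $\Omega>0$ on $K\setminus\{0\}$.*

*Proof.* Assertion (a) follows from Theorem 3.3. The same theorem shows that, under (Q), relation (12) implies $\Omega(d)\ge2\alpha\|d\|^2$ on $K$. So only (b) remains to be proved.

The set $M$ is nonempty, since otherwise $K$ would contain a nonzero $d$, with $\Omega(d)=-\infty$. Suppose (12) fails. Then there are $s_n\to0_+$ and unit vectors $d_n$, converging weakly to some $d$, with $\limsup s_n^{-2}\varphi(s_nd_n)\le0$. From (11) we get $d\in K$. For each $\mu\in M$, Lemma 3.1 gives

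$$q_\mu(d)\le\liminf q_\mu(d_n)\le\limsup q_\mu(d_n)\le-\int\kappa(t,h_d)\,d\mu(t).$$

Thus $\Omega(d)\le0$, and so $d=0$. The same inequalities now give $q_\mu(d_n)\to0$. By (L), $d_n\to0$ strongly, which is impossible. $\square$

**COROLLARY 3.5.** *Condition* (Q) *holds in each of the following cases:*

(a) *$a$ and $b$ are polynomials of degree at most two on each piece;*

(b) *each active index which is not ordinary is charged, and either has no flat pair or lies in a concave piece;*

(c) *$Z$ is finite, $M\neq\emptyset$, and the 2-jets of $h_d$ on $Z\cap I_0$ can be prescribed arbitrarily by the choice of $d$;*

(d) *some multiplier has finite support, and the functions $h_d$, $d\in X$, are dense in $C^2(I_0)$.*

*Proof.* In cases (a) and (b), take $e=0$.

In cases (c) and (d), let $\mu$ be a finitely supported multiplier and let $S$ be the part of its support in $I_0$. The assumption on the functions $h_d$ forces $\mu(\{*\})>0$. Choose $\ell\in C^2(I_0)$ of the form (6) near each point of $S$ and positive elsewhere.

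In case (c), choose $e$ so that $h_e$ and $\ell$ have the same 2-jets on $Z\cap I_0$. In case (d), recall that a dense subspace meets each closed affine subspace of finite codimension in a dense subset. So we can choose $h_e$ with the same 2-jets as $\ell$ on $S$, and so close to $\ell$ in $C^2(I_0)$ that $h_e\ge\ell/2$ on $I_0$.

In both cases $\int h_e\,d\mu=0$ gives $h_e(*)=0$. Thus $e\in K$, $Z(h_e)=S\cup\{*\}$, and (i) holds on $S$. $\square$

Cases (c) and (d) impose nothing on the order of contact.

**EXAMPLE 3.1.** Minimize $x_0-\beta(x_1^2+x_2^2)$ subject to

$$x_1(t_1^2-t_2^2)+2x_2t_1t_2-t_1^4-t_2^4\le x_0\qquad(t\in[-1,1]^2).$$

The only active index in $I_0$ is $0$. All second derivatives of the constraint vanish there, and there is no flat pair. We have $K=\{d:d_0=0\}$, $M=\{\frac12\delta_*+\frac12\delta_0\}$, and

$$\kappa(0,h_d)=\max_{|v|=1}\frac{\max\{d_1(v_1^2-v_2^2)+2d_2v_1v_2,\,0\}^2}{2(v_1^4+v_2^4)}\ \ge\ \tfrac12(d_1^2+d_2^2),$$

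with equality when $d_2=0$. Hence quadratic growth holds exactly when $\beta<1/4$.

## 4. Application to copositive programming

Let $C$ be a closed convex set in a finite dimensional space, let $a\in C$, and let $h$ belong to the tangent cone to $C$ at $a$. The *outer* second-order tangent set $T^2(C,a,h)$ consists of the $w$ such that $d(a+sh+\frac12s^2w,C)=o(s^2)$ along some sequence $s\to0_+$. The *inner* set is defined by requiring this for all such sequences.

Following [2], $C$ is *second-order regular* if, for all such $a$ and $h$, these two sets coincide and

$$a+s_nh+\tfrac12s_n^2w_n\in C,\quad s_n\to0_+,\quad s_nw_n\to0\tag{16}$$

imply $d(w_n,T^2(C,a,h))\to0$.

Penot's projective tangent set [18] is the projective image of a cone $\widehat T^2(C,a,h)$. This cone consists of the limits $(w,r)$ of pairs $(w_n,r_n)$ with $r_n>0$ such that $a+s_nh+\frac12r_n^{-1}s_n^2w_n\in C$ for some $s_n\to0_+$ with $s_n/r_n\to0$.

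**THEOREM 4.1.** *Let $V$ be a linear space of functions on $I$ which are polynomials of degree at most two on each piece. Suppose $V$ contains a function $\omega\ge1$. Then $C:=\{q\in V:q\ge0\text{ on }I\}$ is second-order regular. For $a\in C$, its tangent cone consists of the $h\in V$ with $h\ge0$ on $Z$, and for each such $h$*

$$\widehat T^2(C,a,h)=\{(w,r)\in V\times\mathbb R_+:\ w(t)\ge r\kappa_0(t,h)\ \text{ for all }t\in Z(h)\}.\tag{17}$$

*Proof.* If $h\ge0$ on $Z$, then $a+sh\ge-o(s)$ on $I$. Adding a multiple of $\omega$ shows that $h$ is in the tangent cone. The converse is clear.

Fix such an $h$. By Proposition 2.3, the function $\kappa_0:=\kappa_0(\cdot,h)$ equals $\tau(\cdot,h)$ on $Z(h)$, so it is bounded there. Let

$$E:=\{w\in V:w\ge\kappa_0\text{ on }Z(h)\}.$$

For $w\in E$, Lemma 2.4 gives $a+sh+\frac12s^2w\ge-o(s^2)$. Thus $E$ is contained in the inner second-order tangent set.

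The main point is that (16) implies

$$w_n\ge\kappa_0-o(1)\quad\text{uniformly on }Z(h).\tag{18}$$

The set $Z$ is a finite union of polytopes, on each of which $h$ is a nonnegative quadratic function. Hence $Z(h)$ is also a finite union of polytopes. Passing to their faces, it suffices to prove (18) on the relative interior $\operatorname{ri}R$ of one polytope $R\subset Z(h)$.

A nonnegative affine function on $R$ which vanishes at a point of $\operatorname{ri}R$ vanishes on $R$. Applied to the inequalities defining the piece, this shows that $P_t$ is constant on $\operatorname{ri}R$. Applied to $t\mapsto a'(t)\xi$ for $\xi$ in that cone, it shows that $D_t$ is a constant cone $D$ on $\operatorname{ri}R$. The function

$$k(t):=\sup_{\xi\in D}\bigl(-2h'(t)\xi-a''\xi\xi\bigr)\qquad(t\in R)$$

is convex and lower semicontinuous, and it equals $\kappa_0$ on $\operatorname{ri}R$. It is therefore bounded on $R$. A finite convex function on a polytope is upper semicontinuous [19, Theorem 10.2], so $k$ is continuous. Given $\delta>0$, compactness provides finitely many $\xi\in D$ for which the corresponding maximum exceeds $k-\delta$ on $R$.

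Fix one such $\xi$, a point $p\in\operatorname{ri}R$, and $\beta>0$ such that $p+\xi/\beta$ lies in the piece. For $t\in R$ and large $n$, let

$$z_n:=t+\beta s_n(p-t)\in\operatorname{ri}R,\qquad t_n:=z_n+s_n\xi=(1-\beta s_n)t+\beta s_n(p+\xi/\beta)\in I.$$

Uniformly in $t\in R$ we have

$$a(t_n)=\tfrac12s_n^2a''\xi\xi,\qquad h(t_n)=s_nh'(t)\xi+O(s_n^2),\qquad w_n(t_n)-w_n(t)=O(s_n\|w_n\|)=o(1).$$

Evaluating (16) at $t_n$ gives $w_n(t)\ge-2h'(t)\xi-a''\xi\xi-o(1)$. Since only finitely many $\xi$ are involved and $\delta$ is arbitrary, (18) follows.

By (18), $w_n+\varepsilon_n\omega\in E$ for some $\varepsilon_n\to0$. Applied to convergent sequences $w_n$, this shows that the outer set is contained in $E$. So both second-order tangent sets equal $E$, and $C$ is second-order regular.

Applying (18) to $w_n/r_n$ proves the inclusion $\subset$ in (17). For $r>0$ the opposite inclusion has been shown. For $r=0$, let $w\ge0$ on $Z(h)$ and take $r_n\to0_+$. If $\beta\ge0$ is an upper bound for $\kappa_0$, then $r_n^{-1}w+\beta\omega\in E$. Hence we can choose $0<s_n\le r_n^2$ such that

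$$a+s_nh+\tfrac12r_n^{-1}s_n^2\bigl(w+r_n(\beta+1)\omega\bigr)\in C.$$

Thus $(w,0)\in\widehat T^2(C,a,h)$. $\square$

Degree two cannot be replaced with degree three. On a polytope of positive dimension, let $\psi\ge0$ be affine and vanish only at a vertex. For $a=\psi^3$ and $h=-\psi$, the minimum of $a+sh$ has exact order $-s^{3/2}$. The second-order tangent set is then empty, although (16) holds with constant functions $w_n$ of order $s_n^{-1/2}$.

A symmetric $m\times m$ matrix $G$ is *copositive* if $z^TGz\ge0$ for all $z\in\mathbb R^m_+$. Taking for $I$ the standard simplex and for $V$ the quadratic forms, we see that **the copositive cone is second-order regular for every $m$.**

Let $G_0$ be copositive, let $B$ be tangent to the cone at $G_0$, and let $z\ge0$ satisfy $z^TG_0z=z^TBz=0$. The curvature term becomes

$$\kappa(z,B)=\sup\{-4\xi^TBz-2\xi^TG_0\xi:\ \xi^TG_0z=0,\ \ \xi_i\ge0\text{ whenever }z_i=0\}.\tag{19}$$

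The constraint $\sum_i\xi_i=0$ has been dropped, because adding a multiple of $z$ to $\xi$ changes nothing. Expression (19) is finite and homogeneous of degree two in $z$.

**COROLLARY 4.2.** *Let $X$ be finite dimensional, and let $f$ and the symmetric matrix function $G$ be twice differentiable at $0$, with $G_0:=G(0)$ copositive. Consider the minimization of $f(x)$ subject to $G(x)$ being copositive. Call $d$ critical if $f'(0)d\le0$ and $z^T(G'(0)d)z\ge0$ for all $z\ge0$ with $z^TG_0z=0$.*

*Then $0$ is an essential local minimizer of second order if and only if the following holds. For each critical $d\neq0$ there are $\lambda\ge0$ and vectors $z_1,\dots,z_p\ge0$, with $(\lambda,z_1,\dots,z_p)\neq0$ and $z_i^TG_0z_i=0$, such that*

$$\lambda f'(0)=\sum_iz_i^TG'(0)(\cdot)z_i,$$

$$\lambda f''(0)dd-\sum_iz_i^T\bigl(G''(0)dd\bigr)z_i+\sum_i\kappa\bigl(z_i,G'(0)d\bigr)>0.$$

*The same condition with $\ge$ in place of $>$ holds at every local solution.*

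*Proof.* Apply Theorem 3.4 and Corollary 3.5(a) to $g(x,z)=-z^TG(x)z$ on the simplex. The supremum defining $\Omega(d)$ is attained, since $\kappa=\tau$ is finite and upper semicontinuous. The mean of a bounded Borel map into a finite dimensional space lies in the convex hull of its range. So a maximizing measure can be taken with finite support, and its weights can be absorbed into the vectors $z_i$. $\square$

No constraint qualification, strict complementarity, or restriction on the zeros of $G_0$ is involved. The same is true of the following expansion for nonconvex quadratic programs.

**COROLLARY 4.3.** *Let $q,k,w$ be polynomials of degree at most two, and let $Q$ be a polytope. Put $m_0:=\min_Qq$, $a:=q-m_0$, $m_1:=\min_Zk$, and $h:=k-m_1$. Then, as $s\to0_+$,*

$$\min_Q\bigl(q+sk+\tfrac12s^2w\bigr)=m_0+sm_1+\tfrac12s^2\min_{t\in Z(h)}\bigl(w(t)-\kappa_0(t,h)\bigr)+o(s^2).$$

*Proof.* Lemma 2.4 and Proposition 2.3 give the lower bound. The upper bound follows by evaluating at $t+s\xi$, with $t\in Z(h)$ and $\xi\in D_t$. $\square$

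## 5. Comparisons with other works

Let $\Omega^\tau$ be defined like $\Omega$, with $\tau$ in place of $\kappa$. When $\tau(\cdot,h_d)$ is finite on $Z(h_d)$, the inequality $\Omega^\tau(d)\ge0$ is the necessary condition of Kawasaki [11], [13]. It is also the "sigma term" condition of Cominetti [6] for the cone of nonnegative continuous functions, whose second-order tangent sets were computed in [7].

The minimax step in the proof of Theorem 3.3 comes from that theory. The new ingredients are the identification of $\tau$ with a finite jet expression and its use along the displaced directions $d+\varepsilon e$.

By (4), $\Omega\le\Omega^\tau$. For isolated interior contacts we can say exactly when the classical condition has no gap.

**THEOREM 5.1.** *Let $a\ge0$ be of class $C^\infty$ on $I_0$, with finitely many zeros, each interior to its piece. The following are equivalent:*

(a) *for some $\gamma>0$, $a(t+u)\ge\gamma|u|^4$ for each zero $t$ and all small $u$;*

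(b) *for every problem $(\mathcal P)$ in finitely many variables with $C^\infty$ data and $g(0,\cdot)=-a$ on $I_0$, the condition $\Omega^\tau>0$ on $K\setminus\{0\}$ implies that $0$ is an essential local minimizer of second order.*

*If* (a) *fails, there is a counterexample to* (b) *in three variables which satisfies the Mangasarian–Fromovitz condition.*

*Proof.* Under (a), relation (2) shows that there is no flat pair. Let $t\in Z(h)$. If $h'(t)$ does not vanish on $N_t$, then $\kappa=\tau=\infty$ by (3) and (4). Otherwise $h$ is strict, and $\kappa=\tau$ by Proposition 2.2. Thus $\Omega^\tau=\Omega$, and Theorem 3.4(b) applies.

Suppose (a) fails at $t$, so that $a(t+u_n)=o(|u_n|^4)$ for some $u_n\to0$, $u_n\neq0$. Lemma 2.1, with $s_n=|u_n|^2$, gives a pair with $|v|=1$ and $A(v,\xi)=0$. The function $r\mapsto a(t+rv+r^2\xi)$ is smooth and nonnegative, and it is $o(r^4)$ by (2). Hence it is $O(r^6)$.

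Choose a smooth function $k$ with $k(t+u)=\langle u,v\rangle^3$ near $t$ and $k=0$ near the other zeros of $a$. Choose a smooth function $\ell$ equal to the squared distance to each zero near that zero. Consider

$$f(x):=x_0+x_2^2,\qquad g(x,\cdot):=-a+x_1k-x_2\ell-x_0\quad\text{on }I_0.$$

The Mangasarian–Fromovitz condition holds and $K=\{d:d_0=0\}$. The multipliers are the measures $\frac12\delta_*+\frac12\nu$, where $\nu$ is any probability measure on $Z\cap I_0$. Thus

$$\Omega^\tau(d)\ge d_2^2+\tfrac12\tau(t,h_d).$$

If $d_2=0$ and $d_1\ne0$, evaluate the quotient defining $\tau$ at $t+rv+r^2\xi$, with $rd_1>0$ and $s=\beta|r|^3$. For large $\beta$ this gives $\tau(t,h_d)>0$. So $\Omega^\tau>0$ on $K\setminus\{0\}$.

On the other hand, (Q) holds with $e=(0,0,1)$. Since the 2-jets of $k$ vanish on $Z\cap I_0$, we have $\Omega(0,1,0)=0$. By Theorem 3.4(c), quadratic growth fails. $\square$

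Beyond order four, some qualification is unavoidable.

**EXAMPLE 5.1.** On $I_0=[-1,1]$ take

$$f=x_0-\tfrac18x_1^2,\qquad g=-t^6+x_1t^3-x_0.$$

The constraint reads $x_0\ge x_1^2/4$ near $0$. In the direction $d=(0,1)$, the left-hand side of (13) is $1/8$, whereas $\Omega(d)=-1/8$.

Now add a variable $x_2$ and subtract $x_2t^2$ from $g$. For $d=(0,1,0)$, the functions $a$ and $h_d$, the unique multiplier $\mu$, and the number $q_\mu(d)$ are unchanged. But (Q) now holds with $e=(0,0,1)$, so the left-hand side of (13) is $-1/8$. Thus no term depending only on $(a,h_d,\mu)$ makes (13) true for all smooth problems.

Among terms depending only on $(a,h,t)$, $\kappa$ is the largest which gives a valid lower estimate. To see this, let $h$ be tangent on $I_0$ and let $t\in Z(h)$. Let $\ell$ have the form (6) near $t$ and be positive elsewhere. For $f=x_0$ and $g=-a-x_1h-x_2\ell-x_0$, the only multiplier is $\frac12\delta_*+\frac12\delta_t$, and (Q) holds. In the direction $(0,1,0)$, both sides of (13) equal $\frac12\kappa(t,h)$.

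The displacement from $sd$ to $s(d+\varepsilon e)$ amounts to an unbounded second-order correction $2\varepsilon e/s$. In the language of [18], it uses a point at infinity of the projective tangent set. Conditions based on such points have been developed in [8] and [16]. The sufficient conditions there, like Theorem 4.5 of [18], ask for a strict first-order inequality at these points. The objective is stationary along our direction $e$, whose effect is to lower the curvature from $\tau$ to $\kappa$.

The lower limit in (13) is a second subderivative. That such quantities characterize quadratic growth is known in great generality [1], [5], [10], [17]; Theorem 3.3 evaluates it. The term $\kappa_0$ is the one used for nondegenerate indices in [9] and [20], and for manifolds of active indices in [3]. We have not found the full term $\kappa$, with its third and fourth derivatives, in the literature.

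Finally, taking the facets of a cube as pieces, Theorem 4.1 recovers the second-order regularity of the semidefinite cone [2], whose curvature term is due to Shapiro [21]. That cone can also be treated by smooth reduction to a cone at its vertex, which makes the curvature term a quadratic function on the critical cone [3, section 3.4.4]. This method fails for the copositive cone. For

$$G_0=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}0&\eta\\\eta&0\end{pmatrix},\qquad z=\begin{pmatrix}1\\0\end{pmatrix},$$

both signs of $\eta$ are critical, and (19) gives $2\min(\eta,0)^2$. Theorem 4.1 nevertheless places the copositive cone within the scope of the theories of [2], [3], and [15]. We do not know for which orders its dual, the completely positive cone, is second-order regular.

## REFERENCES

[1] M. BENKO, H. GFRERER, J. J. YE, J. ZHANG, AND J. ZHOU, *Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems*, SIAM J. Optim., 33 (2023), pp. 2625–2653.

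[2] J. F. BONNANS, R. COMINETTI, AND A. SHAPIRO, *Second order optimality conditions based on parabolic second order tangent sets*, SIAM J. Optim., 9 (1999), pp. 466–492.

[3] J. F. BONNANS AND A. SHAPIRO, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[4] S. BURER, *On the copositive representation of binary and continuous nonconvex quadratic programs*, Math. Program., 120 (2009), pp. 479–495.

[5] C. CHRISTOF AND G. WACHSMUTH, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim., 28 (2018), pp. 2097–2130.

[6] R. COMINETTI, *Metric regularity, tangent sets, and second-order optimality conditions*, Appl. Math. Optim., 21 (1990), pp. 265–287.

[7] R. COMINETTI AND J.-P. PENOT, *Tangent sets of order one and two to the positive cones of some functional spaces*, Appl. Math. Optim., 36 (1997), pp. 291–312.

[8] H. GFRERER, J. J. YE, AND J. ZHOU, *Second-order optimality conditions for nonconvex set-constrained optimization problems*, Math. Oper. Res., 47 (2022), pp. 2344–2365.

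[9] R. HETTICH AND H. TH. JONGEN, *Semi-infinite programming: Conditions of optimality and applications*, in Optimization Techniques, Part 2, Lecture Notes in Control and Inform. Sci. 7, Springer, Berlin, 1978, pp. 1–11.

[10] A. D. IOFFE, *Variational analysis of a composite function: A formula for the lower second order epi-derivative*, J. Math. Anal. Appl., 160 (1991), pp. 379–405.

[11] H. KAWASAKI, *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems*, Math. Programming, 41 (1988), pp. 73–96.

[12] H. KAWASAKI, *The upper and lower second order directional derivatives of a sup-type function*, Math. Programming, 41 (1988), pp. 327–339.

[13] H. KAWASAKI, *Second-order necessary and sufficient optimality conditions for minimizing a sup-type function*, Appl. Math. Optim., 26 (1992), pp. 195–220.

[14] Z.-Q. LUO AND J. F. STURM, *Error bounds for quadratic systems*, in High Performance Optimization, Kluwer, Dordrecht, 2000, pp. 383–404.

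[15] A. MOHAMMADI, B. S. MORDUKHOVICH, AND M. E. SARABI, *Parabolic regularity in geometric variational analysis*, Trans. Amer. Math. Soc., 374 (2021), pp. 1711–1763.

[16] W. OUYANG, J. J. YE, AND B. ZHANG, *New second-order optimality conditions for directional optimality of a general set-constrained optimization problem*, arXiv:2404.17696, 2024.

[17] J.-P. PENOT, *Optimality conditions in mathematical programming and composite optimization*, Math. Programming, 67 (1994), pp. 225–245.

[18] J.-P. PENOT, *Second-order conditions for optimization problems with constraints*, SIAM J. Control Optim., 37 (1998), pp. 303–318.

[19] R. T. ROCKAFELLAR, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[20] A. SHAPIRO, *Second-order derivatives of extremal-value functions and optimality conditions for semi-infinite programs*, Math. Oper. Res., 10 (1985), pp. 207–219.

[21] A. SHAPIRO, *First and second order analysis of nonlinear semidefinite programs*, Math. Programming, 77 (1997), pp. 301–320.
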